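# On the non-robustness of optimal solutions for the random assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the $n\times n$ assignment problem with independent, uniformly distributed initial weights, each of which may be perturbed by at most a fraction $\delta$ of its value. We prove that for every fixed $\delta\in(0,1)$, with probability tending to one as $n\to\infty$, the worst-case relative regret of the initially optimal assignment is at least $1+\gamma$ times the smallest possible one. The constant $\gamma>0$ does not depend on $\delta$. Both regrets, and their difference, are of order $\delta^{3/2}/(1-\delta)$. The robustness radius of the optimal assignment tends to zero in probability.

**Keywords:** robustness and sensitivity analysis, minmax regret, random assignment problem, accuracy function, robustness radius.

## 1. Introduction

In minmax regret optimization (Kouvelis and Yu, 1997; Averbakh, 2005) a solution is chosen before the weights are known exactly, and is judged by its largest error over a set of scenarios. A solution minimizing this error is called robust. Robust solutions are often hard to find (see, e.g., Aissi et al., 2005), so it is tempting to solve the problem for the initial weights and keep the result.

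Libura (2009) asked when this is justified if every weight may change by a fraction $\delta$ of its value. He compared the worst-case relative regret $a(X^o,\delta)$ of an optimal solution $X^o$ with the minimum regret $z(\delta)$. He also gave lower bounds for the robustness radius, the largest $\delta$ for which the two agree. Related questions for the absolute regret were studied by Chassein and Goerigk (2018). The argument of Kasperski and Zieliński (2006) shows that keeping $X^o$ never loses more than a factor of two.

These results do not say how much is lost in a typical large instance. One might expect the factor to approach one as the data become accurate. A small perturbation affects only near ties, and for independent choices between two elements the cheaper elements already minimize the absolute regret.

We show that this expectation fails for the assignment problem with independent uniform weights. There is an absolute constant $\gamma>0$ such that, for every fixed $\delta_0>0$, with probability tending to one,
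$$1+\gamma\le \frac{a(X^o,\delta)}{z(\delta)}\le 2\qquad\text{for all }\delta\in[\delta_0,1).$$
We also find the order of both functions, and the distance from $X^o$ to the robust solutions.

The difficulty is that the cheap edges contain almost no short cycles. Thus $X^o$ cannot be improved by local exchanges, and the effect of a long exchange on the regret is hard to evaluate. We avoid evaluating it. Instead we keep the solution fixed and move the weights along a flow which preserves their distribution and decreases the regret of that solution. At the end we have another typical instance, for which the old optimal solution is more robust than the new one.

The analysis uses the infinite tree method of Aldous (1992, 2001). The closest earlier work is that of Aldous and Percus (2003). They penalized the edges of the optimal matching by a constant, derived a recursion for the penalized problem, and found numerically a cubic law for near-optimal matchings. Our recursion (5) is theirs with a proportional penalty. Lemma 4, which we need as a tool, is a weighted form of one side of that law. Their question concerns the competitors of $X^o$, whereas ours requires a comparison of $X^o$ with other solutions, each facing its own worst scenario.

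Section 2 describes the model. Section 3 introduces the limit tree. In Section 4 we find many near ties among three edges and use them to construct the flow. Section 5 contains the main theorems, and Section 6 some concluding remarks.

## 2. The accuracy function and the regret function

Let $E$ be the edge set of $K_{n,n}$ and let $\mathcal F$ be the family of its perfect matchings. The initial weights $c(e)$ are independent and uniform on $[0,n]$; the scale does not affect relative regret. Write $c(X)=\sum_{e\in X}c(e)$. Let $X^o$ be the almost surely unique optimal solution, and let $v=c(X^o)$. By Aldous (1992, 2001),
$$v/n\to\zeta:=\pi^2/6\quad\text{in probability.}$$
We write *whp* for "with probability tending to one as $n\to\infty$", all other parameters being fixed.

The *accuracy function* $a(X,\delta)$ is the largest relative error of $X$ over all weights $c'$ with $|c'(e)-c(e)|\le\delta c(e)$. By Libura (1999; 2009, formula (8)),
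$$(1-\delta)\bigl(1+a(X,\delta)\bigr)=\rho(X,\delta):=\max_{Y\in\mathcal F}\frac{(1+\delta)c(X)-2\delta c(X\cap Y)}{c(Y)}. \tag{1}$$
The *regret function* and the *robustness radius* are
$$z(\delta)=\min_{X\in\mathcal F}a(X,\delta),\qquad r^r(X^o)=\sup\{\delta\in[0,1):a(X^o,\delta)=z(\delta)\}. \tag{2}$$

For $\theta>0$ put
$$D_c(X,Y)=c(X)-c(Y)+\theta\,c(X\setminus Y), \tag{3}$$
$$R_c(X)=\max_{Y\in\mathcal F}D_c(X,Y). \tag{4}$$
Expression (3) is linear in $c$, and we use it for arbitrary real vectors $c$. If $\theta=2\delta/(1-\delta)$, then $(1-\delta)R_c(X)$ is the worst-case absolute regret of $X$, and $a(X,\delta)=\max_YD_c(X,Y)/c(Y)$.

The next lemma adapts the argument of Kasperski and Zieliński (2006).

**Lemma 1.** *For all positive weights and $\delta\in[0,1)$, $a(X^o,\delta)\le2z(\delta)$.*

*Proof.* Take $\theta=2\delta/(1-\delta)$. The function $D_c$ satisfies the triangle inequality, and $D_c(X^o,X)\le D_c(X,X^o)$. Hence for all $X,Y$,
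$$D_c(X^o,Y)\le D_c(X,X^o)+D_c(X,Y)\le 2a(X,\delta)c(Y).\qquad\blacksquare$$

The following small problem shows the configuration which we will look for.

**Example 1.** Let the feasible solutions be $X_1=\{e_1,e_4\}$, $X_2=\{e_2,e_3\}$ and $X_3=\{e_3,e_4\}$. Let $c=(1+t_1,1+t_2,1,1)$, where $|t_1|<t_2<\theta/2\le1/2$. Then
$$R_c(X_1)=2\theta+(1+\theta)t_1-t_2,\qquad R_c(X_3)=\theta-t_1 .$$
At $t_1=0$ the optimum switches from $X_1$ to $X_3$, and its regret drops by $\theta-t_2$. In a large assignment problem such a jump contains a further term, which we cannot compute. We will only use the fact that the jump depends on $t_2$.

From now on we fix $\bar\theta$, take $0<\theta\le\bar\theta$, and put $\eta=\sqrt\theta$. The letter $C$ denotes positive constants which may depend on $\bar\theta$, but not on $\theta$ or $n$.

## 3. The limit tree and its two optimal matchings

In the *Poisson weighted infinite tree*, the weights $\xi$ of the edges from a vertex to its children form a rate one Poisson process on $(0,\infty)$, independently for all vertices. The root is denoted by $o$.

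Call a function of a rooted weighted graph *local* if it is almost everywhere continuous and, for some $k$, depends only on the part reached from the root by at most $k$ edges of weight at most $k$. The average of a bounded local function over the vertices of our random instance converges in probability to its expectation on the tree (Aldous, 1992; Aldous and Steele, 2004).

A random marked tree is *invariant* if it satisfies the mass transport principle: $\mathbb E\sum_u\varphi(o,u)=\mathbb E\sum_u\varphi(u,o)$ for every nonnegative function $\varphi$ of the marked tree and two vertices. It suffices to check this for adjacent vertices (Aldous and Lyons, 2007). In particular, moving the root to its partner in an invariant perfect matching preserves the distribution.

We attach to the vertices *messages* $(x,p,q)$. Suppose that the children of a vertex have messages $(x_i,p_i,q_i)$ and edge weights $\xi_i$. Number them so that the values $y_i=\xi_i-x_i$ increase. The message of the vertex is given by
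$$\begin{aligned}x&=y_1,& m&=\min_{i\ge2}(y_i-y_1-p_i),\\ p&=\min\{\theta\xi_1-q_1,\,m\},& q&=\min\{-p_1,\,m\}.\end{aligned} \tag{5}$$
Let $F(t)=1/(1+e^{-t})$. If the $x_i$ have the logistic distribution $F$, then the $y_i$ form a Poisson process of intensity $F(t)\,dt$, and $x$ is logistic again.

**Lemma 2.** *There is a distribution of messages which is reproduced by (5), with $x$ logistic and $q\le p$. Its tails decay exponentially, uniformly in $\theta$.*

*Proof.* Put $U=x+p$, $Z=x+q$ and $\Lambda(t)=\mathbb E(t+U)^+$. The points $\xi_i-U_i$ form a Poisson process with mean number $\Lambda(t)$ below $t$. If $Z_i\le U_i$, then the new $Z$ is its smallest point, and the new $U$ lies between its two smallest points.

First truncate the new $U$ and $Z$ from above at $N>0$. This gives a continuous self-map of the compact convex set of laws with $x$ logistic and $-N\le Z\le U\le N$. By Schauder's theorem it has a fixed point. For this law and almost all $t>0$,
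$$\Lambda'(t)=\mathbb P(U>-t)\ge e^{-\Lambda(-t)},\qquad \Lambda'(-t)=\mathbb P(U>t)\le(1+\Lambda(t))e^{-\Lambda(t)} .$$
Following a device of Parisi and Wästlund (2018), we combine these into
$$\Lambda'(-t)e^{-\Lambda(-t)}\le\Lambda'(t)(1+\Lambda(t))e^{-\Lambda(t)}$$
and integrate over $t>0$. This gives $e^{\Lambda(0)}\le3+\Lambda(0)$, so $\Lambda(0)\le2$ and $\Lambda(t)\ge e^{-2}t$ for $t>0$.

Thus $\mathbb P(U>t)$ decays exponentially, and so does $\mathbb P(Z\le-t)\le\mathbb E(U-t)^+$, uniformly in $N$ and $\theta$. Under these bounds (5) is weakly continuous: with probability close to one only boundedly many children matter, and the $y_i$ have no ties. A subsequential limit as $N\to\infty$ is the required law. ∎

By Kolmogorov's theorem the whole tree can be equipped with messages which have this law and satisfy (5). We call the result a *branch*, and write $\mathbb P$ also for its law. The edges at the root, together with the branches beyond them, form a Poisson process of intensity $d\xi\times\mathbb P$.

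Working outwards from the root, (5) defines for every pair of neighbors the message $(x,p,q)(u,w)$ of $w$, computed from all its neighbors except $u$. By the Palm formula, cutting an edge at the root leaves two independent branches. Hence the marked tree is invariant.

Put $y(u,w)=\xi(uw)-x(u,w)$. Let $y'(u)<y''(u)$ be the two smallest of these values over all neighbors $w$. The smallest is attained at $w$ if and only if $\xi(uw)<x(u,w)+x(w,u)$. This condition is symmetric, so it defines a perfect matching $M$.

Define also
$$\bigl(\tilde\xi(uw),\tilde x(u,w)\bigr)=\begin{cases}\bigl((1+\theta)\xi(uw),\,(x+q)(u,w)\bigr)&\text{if }uw\in M,\\ \bigl(\xi(uw),\,(x+p)(u,w)\bigr)&\text{otherwise,}\end{cases}$$
and $\tilde y=\tilde\xi-\tilde x$. By (5), $\tilde x(u,w)=\min_{w'\ne u}\tilde y(w,w')$. The same rule therefore defines a perfect matching $\tilde M$, which plays the role of the worst competitor of $M$. Ties have probability zero, and $y',y'',\tilde y',\tilde y''$ are integrable at $o$ by Lemma 2.

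Let $Y$ be a perfect matching, invariant jointly with the messages, whose cost $\xi(Y)=\mathbb E\,\xi(oY(o))$ is finite. We have $\xi(M)=\zeta$ (Aldous, 2001). Define the *excess* of $Y$ and its *loss* at $u$ by
$$\varepsilon(Y)=\xi(Y)-\xi(M),\qquad \lambda_Y(u)=\bigl(y(u,Y(u))-y''(u)\bigr)^+ .$$
Define $\tilde\varepsilon(Y)$ and $\tilde\lambda_Y(u)$ in the same way from $\tilde\xi,\tilde M,\tilde y$. The next identity is the optimality argument of Aldous (2001).

**Lemma 3.** *$\varepsilon(Y)=\mathbb E\lambda_Y(o)$ and $\tilde\varepsilon(Y)=\mathbb E\tilde\lambda_Y(o)$.*

*Proof.* Let $\Delta=\{Y(o)\ne M(o)\}$. On this event
$$\xi(oY(o))=y(o,Y(o))+y'(Y(o)),\qquad \xi(oM(o))=y'(o)+y''(M(o)).$$
By invariance, the last terms have the same expectations on $\Delta$ as $y'(o)$ and $y''(o)$, respectively. Subtracting gives the first identity. The second is proved in the same way. ∎

**Lemma 4.** *$\mathbb E\bigl[1+\xi(oM(o));\,Y(o)\ne M(o)\bigr]\le C\varepsilon(Y)^{1/3}$.*

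*Proof.* Fix an integer $t\ge2$. Call an arc $u\to w$ *light* if $uw\notin M$ and $y(u,w)\le y''(u)+1/t$. Let $P_0$ be the set of all vertices. Let $Q_{j+1}$ be the set of heads of light arcs with tails in $P_j$, and let $P_{j+1}=M(Q_{j+1})$. Put $\pi_j=\mathbb P(o\in P_j)$. For $j\ge1$ this also equals $\mathbb P(o\in Q_j)$.

The event $o\in P_j$ is determined by $y''(o)$ and by the first child with its edge and branch. Given these, the expected number of light arcs leaving $o$ is at most $1+1/t$, since $F\le1$. By mass transport, the number of light arcs from $P_j$ into $o$ has mean at most $(1+1/t)\pi_j$.

Whether a child other than the first supplies such an arc is determined by its edge, its branch and $y'(o)$. Given $y'(o)$, the number of these arcs is therefore Poisson, and independent of the branch of the first child. Jensen's inequality yields
$$\pi_{j+1}\le1-e^{-(1+1/t)\pi_j},\qquad\text{so}\qquad \frac1{\pi_{j+1}}\ge\frac1{(1+1/t)\pi_j}+\frac12 .$$
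Consequently $\pi_{t-1},\pi_t\le C/t$.

Given that a child has value $y$, its $x$-value is logistic conditioned to exceed $-y$. The conditional second moments of $x^-$, $x^+$ and $x+y$ are then at most $C$, $C(1+(y^-)^2)$ and $C(1+(y^+)^2)$. Apply these three bounds, respectively, to the $M$-edge at a vertex of $Q_{t-1}$, to the light arcs leaving $P_{t-1}$, and to the $M$-edge at a vertex of $Q_t$. With mass transport they give, in turn,
$$\mathbb E[(y''(o)^-)^2;\,o\in P_{t-1}]\le \frac Ct,\quad \mathbb E[(y'(o)^+)^2;\,o\in Q_t]\le \frac Ct,\quad \mathbb E[\xi(oM(o))^2;\,o\in Q_t]\le \frac Ct .$$

Let $B_t$ be the event $o\in Q_t$, defined with the threshold $1/t$, and let $B_1$ be the sure event. On $\Delta$, put $u_1=Y(o)$ and $u_{j+1}=Y(M(u_j))$. If $\lambda_Y(u_j)\le1/t$ for $j=1,\dots,t$, then $B_t$ holds. By invariance and Lemma 3,
$$\mathbb P(\Delta\setminus B_t)\le t^2\varepsilon(Y).$$

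For a power of two $T$, cover $\Delta$ by $B_T$ and the events $(\Delta\cap B_t)\setminus B_{2t}$, $t=1,2,4,\dots,T/2$. By the Cauchy–Schwarz inequality, the expectation in the lemma is at most $C/T+C\sqrt{T\varepsilon(Y)}$. For $0<\varepsilon(Y)\le1$ take $T$ of order $\varepsilon(Y)^{-1/3}$. For $\varepsilon(Y)=0$ let $T\to\infty$. For $\varepsilon(Y)>1$ the claim is trivial. ∎

Put $r(\theta)=\tilde\varepsilon(M)=(1+\theta)\zeta-\tilde\xi(\tilde M)$.

**Corollary 1.** *$\mathbb P(\tilde M(o)\ne M(o))\le C\eta$ and $0\le r(\theta)\le C\eta^3$.*

*Proof.* Let $b=\mathbb E[\xi(oM(o));\,\tilde M(o)\ne M(o)]$. Then $0\le r(\theta)=\theta b-\varepsilon(\tilde M)$, and $b\le C\varepsilon(\tilde M)^{1/3}$. Hence $\varepsilon(\tilde M)\le C\eta^3$, and both claims follow from Lemma 4. ∎

We now return to finite instances. Whp they have the following property.

**(E)** Every set of $j\le n/3$ vertices on one side has more than $2j$ neighbors through edges of weight at most $12\ln(en/j)$.

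Indeed, the union bound for failure is $2\sum_j(en/j)^{3j}(en/j)^{-4j}=o(1)$.

Call a deterministic sequence of instances *regular* if it converges locally to the tree, $v/n\to\zeta$, and (E) holds eventually. Every subsequence of our random instances has an almost surely regular subsequence. So a property holds whp if it holds eventually along every regular sequence.

Along a regular sequence, matchings of weight $O(n)$ have joint subsequential local limits. The limits are invariant perfect matchings, because only a fraction $O(1/k)$ of the matching edges have weight above $k$. By Fatou's lemma, costs do not increase in the limit.

As in Aldous (2001), we add the messages conditionally independently of these matchings, given the weights. This preserves invariance, since the conditional law of the messages does not depend on the root. The limit of $X^o$ has zero excess, so it equals $M$ by Lemma 4. In particular, $M$ is a function of the weights.

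**Lemma 5.** *(a) For fixed $\varepsilon>0$, whp every $X$ with $c(X)\le v+\varepsilon n$ satisfies $c(X^o\setminus X)\le C\varepsilon^{1/3}n$.*

*(b) $R_c(X^o)/n\to r(\theta)$ in probability.*

*Proof.* For (a), pass to the limit, apply Fatou's lemma to $c(X^o\cap X)$, and use Lemma 4.

For (b), put $\tilde c(Y)=c(Y)+\theta c(X^o\cap Y)$, so that $R_c(X^o)=(1+\theta)v-\min_Y\tilde c(Y)$. By Lemma 3, $\liminf\min_Y\tilde c(Y)/n\ge\tilde\xi(\tilde M)$.

For the converse we follow Aldous (1992). The numbers $\mathbb P(e\in\tilde M\mid\text{weights})$ form a fractional perfect matching of the tree. Its $\tilde\xi$-cost is $\tilde\xi(\tilde M)$, because $\tilde\xi$ is a function of the weights. Approximate these numbers by a symmetric local function with values in $[0,1]$ which vanishes on large weights. Choose it so that the expected sum of the errors at $o$, weighted by $1+\xi$, is at most $\kappa$.

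Evaluate this function on the finite instance. Divide its value on each edge by the largest of $1$ and the sums at the two ends. We obtain a fractional matching of size at least $(1-C\kappa)n$ and $\tilde c$-cost at most $(\tilde\xi(\tilde M)+C\kappa)n$. By the integrality of network flows, there is an ordinary matching of this size, rounded down, and of no greater cost.

It remains to complete this matching by the usual expansion argument. Suppose that $j$ vertices on each side are unmatched. By (E), the alternating searches from the two sides double at each step, until an augmenting path is found or each has reached more than $n/2$ matching edges. Thus there is an augmenting path with $O(\ln(en/j))$ new edges, each of weight $O(\ln(en/j))$. Summing over $j\le C\kappa n$ gives an extra cost $O(\kappa\ln^2(1/\kappa))n$. Now let $\kappa\to0$. ∎

## 4. Near ties and a measure-preserving flow

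In a branch, the joint law of $x$ and of the branch $\tau$ of the first child is
$$(1-F(x))\,\mathbf 1\{x+x_1>0\}\,dx\,\mathbb P(d\tau).$$
Given $x$, the other children form an independent Poisson process.

Let $\mathbb P^*$ have density $2F(x)$ with respect to $\mathbb P$. Since $F'=F(1-F)$, under $\mathbb P^*$ the branch of the first child again has law $\mathbb P^*$. The $x$-values $t_1,\dots,t_\ell$ along successive first children then form a stationary Markov chain with density
$$2F(t_1)F(t_\ell)\prod_{k\le\ell}(1-F(t_k))\prod_{k<\ell}\mathbf 1\{t_k+t_{k+1}>0\}. \tag{6}$$
From any state, the next one is positive with probability at least $1/2$. From a positive state, the transition density is at least $F'$ on $(0,\infty)$. So the chain is ergodic. Its mean is $\int2tF(t)F'(t)\,dt=1$.

Let $H_0(t)$ be the mean number of children with $t<y_i<t+p_i$, that is,
$$H_0(t)=\mathbb E\,\mathrm{Leb}\{u\in(0,p):u+t+x>0\}.$$
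This function is nondecreasing, and $\mathbb E[p^+;\,x>-t]\le H_0(t)\le C$.

**Lemma 6.** *We have $\mathbb EH_0(x)\le C\eta$. For some constant $C_0$, the class $\mathcal B_0$ of branches with $0<x<1$ and $|p|,|q|\le C_0\eta$ has probability at least $1/10$.*

*Proof.* For $\eta$ bounded away from zero this follows from Lemma 2. By Corollary 1 we may therefore assume that $d=\mathbb P(\tilde M(o)\ne M(o))\le1/20$.

The two matchings agree at $o$ exactly when $\theta\xi_1-q_1<m$. In that case $p\ge q=-p_1$, so $p\ge0$ or $p_1\ge0$. Hence $\mathbb P^*(p_1\ge0)\ge1/2-d$. Since always $q\le-p_1$, we get $\mathbb P(q\le0)\ge1/5$.

Given any value $x\ge3$, it follows that $q_1\le0$ with probability at least $1/10$. Independently, $m<0$ with probability $1-e^{-H_0(x)}$. When both events occur, the matchings disagree at $o$. Thus
$$\mathbb E[1-e^{-H_0(x)};\,x\ge3]\le10d\le C\eta .$$
As $H_0$ is bounded and nondecreasing, $\mathbb EH_0(x)\le C\eta$.

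For every $t$ we now have $\mathbb E[p^+;\,x>-t]\le C\eta/(1-F(t))$. So $\mathbb P(p>C_0\eta)\le1/100$ for a suitable $C_0$, and
$$\mathbb P(x>0,\ p_1>C_0\eta)\le\mathbb P^*(p>C_0\eta)\le2/100 .$$
Remove these two events and the event of disagreement from $\{0<x<1\}$, whose probability exceeds $0.23$. What remains lies in $\mathcal B_0$. ∎

Let $K$ be a large constant, to be fixed in Lemma 9. Until then, dependence on $K$ is shown by writing $C_K$. Put $s=10K\eta$ and $L=\lceil1/\eta\rceil$.

A child is *far* if $y_i-y_1>s+p_i^+$. A vertex is *plain* if all its children except the first are far. It is a *fork* if $y_2-y_1\le\eta$ and all its children except the first two are far.

A *stem* is a sequence of an even number $\ell\ge2$ of plain vertices, each the first child of the preceding one, whose $x$-values satisfy $0<t_1<1$ and $t_\ell>0$. It *stands on* the branch of the first child of its last vertex. Put $S=t_1+\dots+t_\ell$. The stem is

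- *short* if $\ell\le2L$ and $S\le50L$;
- *long* if $\ell=2\lceil K/(2\eta)\rceil$ and $|\eta S-K|\le K/100$.

We define four more classes of branches.

- For $j=0,1$, a branch in $\mathcal B_{j+1}$ is a short stem standing on a fork with $0<x<1$, whose first two children have branches in $\mathcal B_j$.
- A branch in $\mathcal B_3$ is a long stem standing on a branch in $\mathcal B_2$. The vertices of its four stems and its three forks form its *skeleton*.
- A branch in $\mathcal A$ has a plain root with $K\eta+1<x<K\eta+2$, and its first child has a branch in $\mathcal B_0$.

**Lemma 7.** *For all sufficiently large $K$:*

*(a) $\mathbb P(\mathcal B_3)\ge1/C_K$ and $\mathbb P(\mathcal A)\ge1/C_K$.*

*(b) The root of a branch in $\mathcal B_3$ has $|p-K\eta|\le K\eta/50$ and $|q+K\eta|\le K\eta/50$.*

*(c) For a child of a skeleton vertex which is not far, the numbers $y_i$, $y_i-p_i$ and $y_i+\theta\xi_i-q_i$ lie within $3K\eta$ of $y_1$. At a fork they lie within $C\eta$ of $y_1$.*

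*Proof.* Let $H(t)\le s+H_0(t)$ be the mean number of children with $t<y_i\le t+s+p_i^+$. Given $x=t$, a vertex is plain with probability $e^{-H(t)}$.

Let $\mathcal B$ be any class of branches with $0<x<1$. Let $G$ be the set of sequences $(t_k)$ allowed for a short, or for a long, stem of a given admissible length $\ell$. By the Palm formula and (6), such stems standing on $\mathcal B$ have probability at least
$$\tfrac12\,\mathbb P(\mathcal B)\;\mathbb E^*\bigl[\mathbf 1_G\,e^{-\sum_kH(t_k)}\bigr]. \tag{7}$$
The conditions on $t_1$ and $t_\ell$ hold with probability at least $(F(1)^2-F(0)^2)/2>0.14$. The condition on $S$ fails with probability at most $0.04$. For short stems this is Markov's inequality, since $S>0$. For long stems it is the ergodic theorem, since $\ell\ge K/\sqrt{\bar\theta}$ is large.

Thus $\mathbb P^*(G)\ge0.1$. Moreover $\ell\,\mathbb E^*H(x)\le C_K$ by Lemma 6. Jensen's inequality, conditionally on $G$, shows that (7) is at least $\mathbb P(\mathcal B)/C_K$.

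A fork with $0<x<1$ and first two branches in $\mathcal B$ has probability
$$\eta\,\mathbb P(\mathcal B)^2\int_0^1(1-F(t))e^{-H(t)}dt\ge\eta\,\mathbb P(\mathcal B)^2/C_K .$$
The $L$ lengths of a short stem give disjoint classes, because a fork is not plain. Hence $\mathbb P(\mathcal B_{j+1})\ge\mathbb P(\mathcal B_j)^2/C_K$ for $j=0,1$, and $\mathbb P(\mathcal B_3)\ge1/C_K$. Finally,
$$\mathbb P(\mathcal A)=\mathbb P(\mathcal B_0)\int_{K\eta+1}^{K\eta+2}(1-F(t))e^{-H(t)}dt\ge1/C_K .$$

For (b) and (c), compute the messages from the bottom upwards. At a plain vertex $m>s$, so $p=\theta\xi_1-q_1$ and $q=-p_1$ as long as these numbers are below $s$. The edges leading down from the vertices of a stem have weights $t_k+t_{k+1}$, where $t_{\ell+1}\in(0,1)$ is the $x$-value beneath the stem.

A stem therefore adds $\theta S$ to $p$ and subtracts $\theta(S-t_1+t_{\ell+1})$ from $q$. Nowhere along it does $\max(|p|,|q|)$ exceed its value beneath the stem by more than $\theta(S+1)$. For a short stem this increase is at most $C\eta$. The same holds at a fork, whose first two edges have weights at most $2+\eta$.

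So $|p|,|q|\le C\eta$ at all skeleton vertices below the long stem. For the long stem, $|\theta S-K\eta|\le K\eta/100$. For large $K$ all these quantities stay below $s$, and (b) and (c) follow. ∎

Call a vertex $u$ *special* if it has two edges $e,f$ with the following properties. Deleting them leaves branches in $\mathcal B_3$ beyond $e$ and $f$, and a branch in $\mathcal A$ at $u$. If $x$ belongs to this last branch, and $y(e),y(f)$ are the values of the two edges at $u$, then
$$\sigma=\Bigl(\frac{y(e)-x}{K\eta},\frac{y(f)-x}{K\eta}\Bigr)\in W:=(-0.1,\,0.1)\times(0.4,\,0.6).$$
Let $g$ be the edge to the first child in the branch at $u$. The pair $(e,f)$ is unique: $f$ has the third smallest value, and $e$ is distinguished from $g$ by its $p$-value. The *skeleton of $u$* consists of $u$ and the two skeletons beyond $e$ and $f$.

Measure $\tilde y-x$ in units of $K\eta$. By Lemma 7(b), it lies in $[-0.62,-0.38]$ for $f$. It is at least $-0.02$ for every edge other than $e$ and $f$. For $e$, it is at least $0.88$ if $e\in M$, and at most $-0.88$ otherwise. As in Example 1, the edges used at $u$ by $(M,\tilde M)$ are therefore
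$$(e,f)\ \text{ if }\sigma_1<0,\qquad (g,e)\ \text{ if }\sigma_1>0, \tag{8}$$
and $\tilde y''(u)-\tilde y'(u)\ge K\eta/4$.

The next lemma shows that nearly optimal matchings also follow (8) at most special vertices.

**Lemma 8.** *For large $K$ and invariant perfect matchings $X,Y$ of finite cost,*
$$\mathbb P\bigl(o\text{ special},\ Y(o)\ne\tilde M(o)\bigr)\le22\,\tilde\varepsilon(Y)/\eta,$$
$$\mathbb P\bigl(o\text{ special},\ |\sigma_1|\ge2/K,\ X(o)\ne M(o)\bigr)\le22\,\varepsilon(X)/\eta .$$

*Proof.* We show that on either event the corresponding losses over the skeleton of $o$ sum to at least $\eta$. We then show that a vertex belongs to at most 22 skeletons of special vertices. Mass transport and Lemma 3 give the result.

Define the *gap* of an edge $uw$ as $|\xi(uw)-x(u,w)-x(w,u)|$. It equals $y''(u)-y'(u)$ for the $M$-edge at $u$, and $y(u,w)-y'(u)$ for any other edge. Hence the gaps of two consecutive edges on a path alternating between $M$ and $X$ differ by the loss at their common vertex. The same holds with tildes for $\tilde M$ and $Y$.

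On the first event, follow the alternating path from $o$ along its $\tilde M$-edge. By (8) it enters a branch in $\mathcal B_3$, with gap at least $K\eta/4$. By Lemma 7(c), it can go from a skeleton vertex to a far child only along a $Y$-edge, and then the loss is at least $7K\eta$.

If it does not do so, it passes two forks at odd distance. One of them is entered along a $Y$-edge and left along an $\tilde M$-edge. By Lemma 7(c), the latter edge has gap at most $C\eta$. The accumulated loss is then at least $(K/4-C)\eta\ge\eta$.

On the second event, if neither $M$ nor $X$ contains $e$, then $\lambda_X(o)\ge0.3K\eta$. Otherwise the alternating path passes through $e$, whose gap is $|\sigma_1|K\eta\ge2\eta$. The preceding argument applies, with a gap of at most $\eta$ after the fork.

It remains to bound the overlap. Call a neighbor $w$ of $u$ *close* if $y(u,w)\le y'(u)+5K\eta$. A special vertex has exactly three close neighbors. The gaps of $e$ and $f$, without tildes, are at most $0.7K\eta$. Going down the skeleton, the gap is unchanged at a plain vertex and grows by at most $\eta$ at a fork. Consequently, the close neighbors of a stem vertex or fork are exactly its parent and its children which are not far.

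A special vertex is thus reached from any other vertex of its skeleton by a path of close neighbors. Before its end, this path contains at most two vertices with three close neighbors, and all the others have two. Counting also the starting vertex, there are at most $1+3(1+2+4)=22$ possibilities. ∎

**Lemma 9.** *There are $\varepsilon_0,\gamma_0>0$, depending only on $\bar\theta$, with the following property. For each $\theta\in(0,\bar\theta]$ and large $n$ there is a smooth vector field $h$ on $[0,n]^E$ such that:*

*(a) its flow preserves the cube and the uniform measure, and $\sup_c\|h(c)\|_1=O_\theta(n)$;*

*(b) whp $\|h(c)\|_1\le C\eta^2n$, and $D_{h(c)}(X,Y)\le-\gamma_0\eta^2n$ for all $X,Y\in\mathcal F$ satisfying*
$$c(X)\le v+\varepsilon_0\eta^3n,\qquad D_c(X^o,Y)\ge R_c(X^o)-\varepsilon_0\eta^3n. \tag{9}$$

*Proof.* We start on the tree. Fix a smooth function $\Psi$, compactly supported in $W$, with $\int\Psi(0,\sigma_2)\,d\sigma_2=1$. For an ordered pair $(e,f)$ of edges at $o$, put $\psi=K\eta\Psi(\sigma)$ if their deletion leaves branches in $\mathcal B_3,\mathcal B_3,\mathcal A$, and $\psi=0$ otherwise.

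Given the three branches, $\psi$ is smooth in $(\xi(e),\xi(f))$, with support in a fixed compact subset of $(0,\infty)^2$. Let the pair contribute
$$-\partial\psi/\partial\xi(f)\ \text{ to the edge }e,\qquad \partial\psi/\partial\xi(e)\ \text{ to the edge }f. \tag{10}$$
Let $h_o$ be the sum of these contributions over all pairs.

By the Palm formula, on the event that $o$ is special, $\sigma$ has on $W$ the constant density
$$\beta=(K\eta)^2\,\mathbb P(\mathcal B_3)^2\,\mathbb P(\mathcal A)\ge\eta^2/C_K .$$
By (8), the coefficient of $h_o(e)$ in $D_{h_o}(M,\tilde M)$ depends only on $\sigma_1$. Since $h_o(e)=-\partial_2\Psi$, this term integrates to zero. The coefficient of $h_o(f)$ is $-\mathbf 1\{\sigma_1<0\}$. Therefore
$$\mathbb E\,D_{h_o}(M,\tilde M)=-\beta\int_{\sigma_1<0}\partial_1\Psi\,d\sigma=-\beta .$$

The vector $h_o$ is bounded independently of $K$, and the strip $|\sigma_1|<2/K$ has probability at most $\beta/K$. For invariant $X,Y$, Lemma 8 gives
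$$\mathbb E\,D_{h_o}(X,Y)\le-\beta+C\beta/K+C\bigl(\varepsilon(X)+\tilde\varepsilon(Y)\bigr)/\eta .$$
Fix $K$ large, and then $\varepsilon_0$ small. We obtain $\mathbb E\|h_o\|_1\le C\eta^2$ and
$$\mathbb E\,D_{h_o}(X,Y)\le-\beta/2\quad\text{whenever}\quad\varepsilon(X),\tilde\varepsilon(Y)\le\varepsilon_0\eta^3. \tag{11}$$

Next we remove the messages. Replace $\psi$ by its conditional expectation given the weights of the three branches. This replaces $h_o$ by its conditional expectation given all weights. It does not change the expectation in (11) when $X,Y$ are conditionally independent of the messages given the weights.

The new $\psi$ is a bounded measurable map from triples of weighted trees into a separable space of $C^1$ functions of two variables. It can therefore be approximated, in mean $C^1$ norm, by finite sums
$$\sum_j\varphi_j\,\chi_j(\xi(e),\xi(f)).$$
Here the $\chi_j$ are smooth with compact support in $(0,\infty)^2$, and the $\varphi_j$ are bounded local functions of the three trees. We may let the $\varphi_j$ vanish when $o$ has too many edges with weights in the range of these supports. Then the approximating $h_o$ has bounded $\ell^1$ norm. Make its mean $\ell^1$ error smaller than $\beta/(4+4\bar\theta)$, so that (11) holds with $-\beta/4$.

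In the finite graph, apply (10) with this local $\psi$ to every vertex and every ordered pair $(e,f)$ at it. Evaluate the $\varphi_j$ with $e,f$ deleted, and set them to zero unless the three neighborhoods are disjoint trees. Let $h$ be the sum of all contributions.

Along a regular sequence, matchings satisfying (9) have weight $O(n)$. By Lemma 5(b), their limits satisfy $\varepsilon(X),\tilde\varepsilon(Y)\le\varepsilon_0\eta^3$. Moreover, $D_{h(c)}(X,Y)/(2n)$ is the average of a bounded local function of the marked graph. Thus (11) implies the second inequality in (b), with a constant factor to spare. The first follows from $\mathbb E\|h_o\|_1\le C\eta^2$.

Finally, regard the cube as a torus, and convolve each function $\psi$ with the same smooth kernel. For each $n$, take the kernel so narrow that $h$ changes by at most $1$ in mean $\ell^1$ norm. This preserves (b) and the bound $O_\theta(n)$.

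Each field (10) is now smooth and has zero divergence. Its coordinate on an edge vanishes when the weight of that edge is near $0$ or $n$. By Liouville's theorem, the flow of $h$ preserves the cube and the uniform measure. ∎

## 5. The gap between the accuracy function and the regret function

We first treat the absolute regret.

**Theorem 1.** *For every $\bar\theta$ there are $\gamma_1,C>0$ such that, for each fixed $\theta\in(0,\bar\theta]$, the assignment problem with independent weights uniform on $[0,n]$ satisfies whp*
$$R_c(X^o)\le C\theta^{3/2}n,\qquad \min_{X\in\mathcal F}R_c(X)\le R_c(X^o)-\gamma_1\theta^{3/2}n .$$

*Proof.* The first inequality follows from Corollary 1 and Lemma 5(b).

For the second, start the flow of Lemma 9 at a uniform point $c_0$. Let $c_t$ be its position at time $t\le T=\kappa\eta$, where $\kappa\le1$ is a small constant. Every $c_t$ is uniform. Let $X_t$ be optimal for $c_t$, and let $Y_t$ attain the maximum in $R_{c_t}(X_0)$.

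Call a time $t$ *good* if $c_t$ satisfies Lemma 9(b), and also Lemma 5(a) with $\varepsilon=2C\kappa\eta^3$, where $C$ is the constant of Lemma 9(b). By Fubini's theorem, the measure of the other times tends to zero in probability. Lemma 9(a) then shows that whp, for all $t\le T$,
$$c_t(X_0)-c_t(X_t)\le\|c_t-c_0\|_1\le\varepsilon n .$$

At a good time, the symmetric difference of $X_0$ and $X_t$ therefore has weight at most $C\kappa^{1/3}\eta n$. By (3),
$$|D_{c_t}(X_0,Y)-D_{c_t}(X_t,Y)|\le C\kappa^{1/3}\eta^3n\qquad\text{for all }Y .$$
If $\kappa$ is small enough, independently of $\theta$, the pair $(X_0,Y_t)$ thus satisfies (9) for the instance $c_t$.

The function $t\mapsto R_{c_t}(X_0)$ is a maximum of finitely many smooth functions. Its derivative equals $D_{h(c_t)}(X_0,Y_t)$ almost everywhere. This is at most $-\gamma_0\eta^2n$ at good times, and $O_\theta(n)$ at all times. Integrating, we obtain whp
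$$R_{c_T}(X_0)\le R_{c_0}(X_0)-\tfrac12\gamma_0\kappa\,\eta^3n .$$
By Lemma 5(b), both $R_{c_0}(X_0)/n$ and $R_{c_T}(X_T)/n$ converge in probability to $r(\theta)$. So the theorem holds for the instance $c_T$, with $\gamma_1=\gamma_0\kappa/4$. Since $c_T$ is uniform, this is the claim. ∎

**Theorem 2.** *There are absolute constants $\gamma,\gamma_2,C>0$ with the following property. For every fixed $\delta_0\in(0,1)$, the assignment problem with independent weights uniform on $[0,n]$ satisfies whp, simultaneously for all $\delta\in[\delta_0,1)$,*
$$\frac{\gamma_2\,\delta^{3/2}}{1-\delta}\le a(X^o,\delta)-z(\delta)\le z(\delta)\le a(X^o,\delta)\le\frac{C\,\delta^{3/2}}{1-\delta}. \tag{12}$$
*In particular, $(1+\gamma)z(\delta)\le a(X^o,\delta)\le2z(\delta)$.*

*Proof.* Put $V(\theta)=(1+\theta)\zeta-r(\theta)$. This is the limit in probability of $\min_Y[c(Y)+\theta c(X^o\cap Y)]/n$. Hence $V$ is concave, and $V\ge V(0)=\zeta$.

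Since $R_c\ge0$, Theorem 1 gives $r(1)>0$, that is, $V(1)-V(0)<\zeta$. By concavity, $V(\bar\theta)\le\bar\theta\zeta$ for some $\bar\theta$. We fix this $\bar\theta$, which makes all constants absolute.

Fix $\delta\in(0,1]$; the function $\rho$ in (1) is defined also at $\delta=1$. By continuity, there is $\theta\in(0,\bar\theta]$ with $V(\theta)/\theta=(1+\delta)\zeta/(2\delta)$. Put $\mu=2\delta/\theta$. Then
$$\mu V(\theta)=(1+\delta)\zeta,\qquad \mu-(1-\delta)=\mu\,r(\theta)/\zeta. \tag{13}$$
It follows that $\max\{1-\delta,\,2\delta/\bar\theta\}\le\mu\le2$. Thus $\mu$ and $\theta/\delta$ are bounded above and below by positive constants.

Let $N(X,Y)$ be the numerator in (1). From (3) and (13),
$$N(X,Y)-\mu c(Y)=\mu\bigl(D_c(X,Y)-r(\theta)c(X)/\zeta\bigr). \tag{14}$$
For $X=X^o$, the maximum of the right side over $Y$ is $o(n)$ in probability, by Lemma 5(b). Since $c(Y)\ge v$, we get $\rho(X^o,\delta)\to\mu$ in probability. By (13) and Corollary 1, whp
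$$\rho(X^o,\delta)-(1-\delta)\le C\delta^{3/2}. \tag{15}$$

Now let $X$ minimize $R_c$. We have $c(X)-v\le R_c(X)\le R_c(X^o)\le\theta v$, so $N(X,Y)\le Cn$ whp. By Theorem 1 and $c(X)\ge v$, the right side of (14) is whp at most $-\delta^{3/2}n/C$ for all $Y$. Hence $N(X,Y)(1+\delta^{3/2}/C)\le\mu c(Y)$, and whp
$$\rho(X,\delta)\le\rho(X^o,\delta)-\delta^{3/2}/C. \tag{16}$$

The function $\rho(X,\cdot)$ is Lipschitz with constant $c(X)/v$, which is at most $1+\bar\theta$ for the solutions used here. Apply (15) and (16) on a sufficiently fine finite net in $[\delta_0,1]$. At the price of a factor of two in the constants, they then hold on the whole interval. By (1), they are the outer inequalities in (12). The inner ones follow from Lemma 1 and (2). Finally, take $\gamma=\gamma_2/C$. ∎

Directly from (2) and (12) we obtain the following corollary.

**Corollary 2.** *In the model of Theorem 2, $r^r(X^o)\to0$ in probability.*

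We can also say how much of the optimal solution has to be given up.

**Corollary 3.** *In the model of Theorem 2 there is an absolute constant $C$ such that, for each fixed $\delta\in(0,1)$, whp every solution $X$ which is robust for $\delta$ satisfies*
$$\sqrt\delta/C\le c(X^o\setminus X)/c(X^o)\le C\sqrt\delta .$$

*Proof.* For every $Y$ we have $N(X^o,Y)-N(X,Y)\le2\delta\,c(X^o\setminus X)$. With (1) and (12) this gives the lower bound. Taking $Y=X^o$ in (1) gives
$$c(X)/v-1\le(1-\delta)a(X,\delta)\le C\delta^{3/2},$$
so the upper bound follows from Lemma 5(a). ∎

## 6. Conclusions

For large assignment problems with independent uniform weights, the initially optimal solution loses a constant factor in worst-case relative regret at every fixed level of perturbations. The regret itself is small: for small $\delta$ it is of order $\delta^{3/2}$, against the general bound $2\delta/(1-\delta)$ in Libura (2009). However, a fixed proportion of it is avoidable, however small $\delta$ is.

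The constant $\gamma$ supplied by the proof is very small, and we have not estimated the true ratio $a(X^o,\delta)/z(\delta)$. We have also not found the rate at which the robustness radius tends to zero.

The flow argument uses two properties: the regret of the optimal solution obeys a law of large numbers, and nearly optimal solutions behave predictably at enough near ties among three alternatives. Whether the same conclusion holds for the random traveling salesman problem is left open.
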